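\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\fn}[1]{\Vert #1 \Vert_{\mathrm{F}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\polar}{\operatorname{polar}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ei}{\mathbf{e}_i}

\title{Optimal Reuse of Sketches\\ for Low-Rank Matrix Approximation}
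\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-sided sketch $(A\Omega,\Psi A)$ can be updated and queried many times, but its error bounds require the matrix to be independent of the test matrices. This paper determines what happens when the user chooses each update after seeing the previous approximation. Suppose that $k$ right test vectors, $\ell$ left test vectors, and a core sketch whose size does not grow with the matrix must serve $q$ queries at target rank $r$. For many queries and large matrices, the best possible ratio of the squared Frobenius error to the optimal squared error is
\[
1+\frac{qr}{k}+\frac{qr}{\ell},
\]
provided that both fractions stay below one. If either fraction exceeds one, the ratio is unbounded. The lower bounds come from explicit attacks that work against every distribution of test matrices and every reconstruction algorithm. The upper bound comes from a new method that draws perfectly conditioned test vectors from a shared pool.
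\end{abstract}

\section{Motivation}

A randomized sketch is accurate because its input knows nothing about the test matrices. Each approximation that we compute from the sketch gives away some information about them. This paper measures how quickly a sketch wears out for this reason, and it explains how to make the sketch last as long as possible. We work over the real field.

\subsection{Low-Rank Approximation from a Sketch}

Let $A\in\R^{m\times n}$, fix a target rank $r$, and write
\[
\tau(A):=\min_{\rank(B)\le r}\fn{A-B}.
\]
Tropp, Yurtsever, Udell, and Cevher~\cite{TYUC17} study the sketch
\begin{equation}\label{eq:sketch}
Y:=A\Omega\quad\text{and}\quad W:=\Psi A,
\end{equation}
where $\Omega\in\R^{n\times k}$ and $\Psi\in\R^{\ell\times m}$ are independent standard normal matrices. From $(Y,W)$ they compute an approximation $\hat A$. When $k>r+1$ and $\ell>k+1$, it satisfies~\cite[Thm.~4.3]{TYUC17}
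\begin{equation}\label{eq:tyuc}
\E\fn{A-\hat A}^2\le\Big(1+\frac{k}{\ell-k-1}\Big)\Big(1+\frac{r}{k-r-1}\Big)\,\tau^2(A).
\end{equation}

\subsection{Feedback}

The same paper packages the sketch as an abstract data type~\cite[Sec.~3.6]{TYUC17}. The test matrices are private variables that are drawn once. The user may apply linear updates to $A$ and may request an approximation at any time.

This interface allows an update to depend on an earlier answer. That happens whenever the approximation steers the process that generates the data, as in an iterative solver or a simulation under feedback control. The input then depends on $(\Omega,\Psi)$, and \eqref{eq:tyuc} no longer applies. So we ask:
\begin{quote}
\emph{How many adaptive queries can a sketch with parameters $(k,\ell)$ answer, and how accurately?}
\end{quote}

One remedy is to split the test matrices into $q$ blocks and to spend one block on each of $q$ queries. There is reason to hope for much better. Without feedback, one block serves every query. With feedback, about $\sqrt q$ copies of a sketch suffice when the answer is a single number~\cite{HKM22}.

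\subsection{Overview of Results}

Define the \emph{loads} on the two test matrices to be
\[
\rho:=qr/k\quad\text{and}\quad\rho':=qr/\ell.
\]
We measure an answer by the error factor $\fn{A-\hat A}^2/\tau^2(A)$. As in~\cite{BWZ16,TYUC19}, we allow \eqref{eq:sketch} to be supplemented by a core sketch whose size does not depend on $m$ or $n$. Theorem~\ref{thm:main} states that the optimal error factor for many queries on large matrices is
\begin{equation}\label{eq:law}
\gamma_\star(\rho,\rho')=
\begin{cases}
1+\rho+\rho', & \max\{\rho,\rho'\}<1;\\
+\infty, & \max\{\rho,\rho'\}>1.
\end{cases}
\end{equation}
Thus the error grows linearly with the number of queries. It remains below three times the optimum until the sketch is exhausted, and then it jumps to infinity.

\subsection{Our Contributions}

The law \eqref{eq:law} combines three results.

First, we give an attack that forces the average error factor up to $1+\rho+\rho'$ (Theorem~\ref{thm:descent}). Second, we give an attack that forces an error factor polynomial in the matrix dimension as soon as $qr>\min\{k,\ell\}$ (Theorem~\ref{thm:exhaust}). Both attacks are short matrix computations that use only the answers and the size parameters. The reconstruction algorithm may add noise, remember all past sketches, and return matrices of any rank. In particular, no way of aggregating copies of \eqref{eq:sketch} achieves a $\sqrt q$ overhead on large matrices.

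Third, we give a reconstruction method that attains $1+\rho+\rho'$ on every query (Theorem~\ref{thm:pool}). It improves on splitting. With $2r+1$ right vectors and $4r+3$ left vectors per query, \eqref{eq:tyuc} gives the factor $4$, while the new method, aided by its core, gives less than $7/4$. With $r+2$ vectors per query on each side, the new method gives less than $3$. By comparison, even the exact projection of $A$ onto $\range(A\Omega)$ has worst-case mean factor $r+1$ when $\Omega$ is a fresh block of $r+2$ columns~\cite[Thms.~3.2, 3.3]{EW26}.

\subsection{Limitations}

Our results concern test matrices that are fixed in advance. They do not cover algorithms that start new sketches during the stream, or general linear sketches of size comparable to $r(m+n)$. The first attack needs $\min\{m,n\}$ to be large compared with $q(k+\ell+s)$, where $s$ is the core size.

The upper bound is asymptotic in $q$, and it excludes an event of probability $O(1/q)$. Its core has size polynomial in $q$, and we do not count the cost of storing test matrices. It establishes the optimal constant; we do not offer it as a tuned implementation, and we report no experiments. We leave open the boundary case $\max\{\rho,\rho'\}=1$, as well as the exact factor when there is no core and both loads are positive.

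\subsection{Overview of Related Work}

\subsubsection{Sketching for Matrix Approximation}

Clarkson and Woodruff~\cite{CW09} analyze the sketch \eqref{eq:sketch} in the streaming model. Core sketches appear in~\cite{BWZ16,TYUC19}. Epperly and Webber~\cite{EW26} find the exact worst-case errors of the randomized SVD and of the reconstruction behind \eqref{eq:tyuc}. All of these results treat an input that is independent of the sketch.

\subsubsection{Adaptive Inputs}

Hardt and Woodruff~\cite{HW13} show that a linear sketch for the Euclidean norm fails after a number of adaptive queries that is polynomial in the sketch dimension. Attacks with a roughly quadratic number of queries are the subject of~\cite{ACS25,CS26}. The sketch \eqref{eq:sketch} has dimension $km+\ell n$, and our second attack needs only $\lfloor k/r\rfloor+1$ queries.

On the positive side, switching among independent copies is a standard device~\cite{BJWY22}, and differential privacy reduces the number of copies to about $\sqrt q$ for scalar answers~\cite{HKM22}. The closest work to ours is by Feng et al.~\cite{FFL25}, who ask whether fewer than $q$ copies can suffice for search problems. They obtain about $\sqrt{qd}$ copies for well-conditioned regression with $d$ unknowns. Gribelyuk et al.~\cite{GLW26} achieve small space for norm estimation by leaving the model of one fixed linear sketch. See~\cite{WZ26} for a survey. We know of no earlier lower bound for adaptive low-rank approximation from \eqref{eq:sketch}.

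\section{Background}

\subsection{Notation and Conventions}

The star denotes the transpose, the dagger denotes the pseudoinverse, and $\norm{\cdot}$ is the Euclidean or spectral norm. The $i$th standard basis vector is $\ei$. We write $P_V$ for the orthogonal projector onto $\range(V)$. A \emph{frame} is a matrix with orthonormal columns, and $\polar(V):=V(V^*V)^{-1/2}$. A standard normal matrix has independent $N(0,1)$ entries. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Sketches and Users}

\begin{definition}[Product Sketch]
A \emph{product sketch} with parameters $(k,\ell,s)$, where $k,\ell\ge r$, consists of a random secret and a reconstruction rule. The secret contains matrices $\Omega\in\R^{n\times k}$ and $\Psi\in\R^{\ell\times m}$, a linear \emph{core map} $\mathcal M:\R^{m\times n}\to\R^s$, and any further random coins. Their joint distribution is arbitrary. Given inputs $A_1,\dots,A_t$, the answer $\hat A_t\in\R^{m\times n}$ is a measurable function of the secret and of the data
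\[
\big(A_i\Omega,\ \Psi A_i,\ \mathcal M(A_i)\big)\quad\text{for } i=1,\dots,t.
\]
\end{definition}

A collection of product sketches is again a product sketch, because we can concatenate the test matrices. We abbreviate
\[
w:=r+k+\ell+s.
\]

A \emph{user} selects $A_t$ as a function of $\hat A_1,\dots,\hat A_{t-1}$ and of randomness that is independent of the secret. One linear update, by $A_t-A_{t-1}$, carries each input to the next. The \emph{error factor} in round $t$ is
\[
\gamma_t:=\fn{A_t-\hat A_t}^2\big/\tau^2(A_t),\quad\text{with the convention } 0/0:=1.
\]

\section{What an Answer Reveals}\label{sec:probe}

Both attacks rest on one observation. For a suitable input, an accurate answer discloses $r$ vectors that nearly lie in the range of $\Omega$.

\subsection{The Probe}

Let $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$ be frames. Draw a standard normal matrix $G\in\R^{m\times n}$, and set
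\begin{equation}\label{eq:probe}
N:=(I-P_U)G(I-P_V)\quad\text{and}\quad A:=\mu\,UV^*+\lambda\,(G-N)+N,
\end{equation}
where $\lambda:=\sqrt{mn}$ and $\mu:=4(mn)^2$. We call $A$ a \emph{probe at $(U,V)$}. The first two terms nearly form a rank-$r$ matrix, so $\tau^2(A)$ is at most about $mn$. The middle term ensures that knowledge of $(U,V)$ is not enough to answer the query.

After receiving the answer $\hat A$, the user computes
\begin{equation}\label{eq:EF}
\begin{aligned}
E&:=(I-P_U)(\hat A-A)V, &\qquad F&:=N^*E/m,\\
E'&:=(I-P_V)(\hat A-A)^*U, & F'&:=NE'/n.
\end{aligned}
\end{equation}
Note that $V^*F=0$ and $U^*F'=0$.

\subsection{Intuition}

Suppose that the sketch estimates $AV$ by $AL$, where the columns of $L$ belong to $\range(\Omega)$ and $V^*L=I$. Then $E=NL$. When $A$ is tall, $N^*N/m\approx I-P_V$, and so $V+F\approx L$. The user has recovered the combination of test vectors that produced the answer.

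A more careful algorithm might try to disguise $L$. It cannot do so, because it is blind to most perturbations $uz^*$ of the input with $z\perp\range(\Omega)$. These perturbations pass directly into the error, where they create exactly the correlation between $N$ and $E$ that makes $z^*(V+F)$ small. Lemma~\ref{lem:leak} makes this argument precise.

\begin{remark}[Prior Work]
The plan of learning a sketching subspace from Gaussian queries is due to Hardt and Woodruff~\cite{HW13}. Correlating the error of an estimator with the noise in its data is the mechanism of tracing and score attacks in privacy~\cite{DSS15,CWZ23}. The feature special to \eqref{eq:sketch} is that all $m$ rows of $A$ meet the same test matrix. One answer therefore acts like $m$ experiments on the same secret.
\end{remark}

\section{Two Attacks}

\subsection{Forcing a Linear Loss of Accuracy}

An accurate answer reveals a direction in which $V$ can move to reduce its alignment with $\range(\Omega)$. The more accurate the answer, the larger the reduction. A random frame starts with a limited amount of alignment, and the alignment cannot become negative. Algorithm~\ref{alg:descent} applies this idea on both sides at once.

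\begin{algorithm}[t]
\caption{\textsl{Descent Attack.}}\label{alg:descent}
\begin{algorithmic}[1]
\Require Parameters $q,r,k,\ell$; tolerance $\zeta>0$
\State Draw uniformly random frames $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$
\State $a\gets\zeta qr/k$ and $a'\gets\zeta qr/\ell$
\For{$t=1,\dots,q$}
\State Submit a fresh probe at $(U,V)$, and compute \eqref{eq:EF}
\State $e\gets\fn{E}^2/(mn)$ and $e'\gets\fn{E'}^2/(mn)$
\State $V\gets\polar\big(V-\frac{r}{n(e+a)}F\big)$ and $U\gets\polar\big(U-\frac{r}{m(e'+a')}F'\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Descent Attack]\label{thm:descent}
For each $\delta\in(0,1)$, there is a number $C_\delta$ with the following property. Assume that
\[
\min\{k,\ell\}\ge C_\delta\quad\text{and}\quad\min\{m,n\}\ge C_\delta\,qw.
\]
Against every product sketch with parameters $(k,\ell,s)$, Algorithm~\ref{alg:descent} with $\zeta=\delta/5$ achieves
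\[
\frac1q\sum_{t=1}^q\gamma_t\ \ge\ (1-\delta)\Big(1+\frac{qr}{k}+\frac{qr}{\ell}\Big)
\]
with probability at least $1-\delta$.
\end{theorem}

The proof appears in Appendix~\ref{sec:pf-descent}.

\subsection{Exhausting the Sketch}

Even a crude answer reveals $r$ vectors, and the user can arrange for them to be new each time. Suppose that $p:=qr$ satisfies $k<p\le n$. The \emph{exhaustion attack} uses inputs supported on the first $p$ columns. It treats inputs and answers as $m\times p$ matrices, so $p$ replaces $n$ in \eqref{eq:probe}. Fix any frame $U$. In round $t$, take these steps:
\begin{enumerate}
\item Choose a frame $V_t\in\R^{p\times r}$ that is orthogonal to the columns of $L_1,\dots,L_{t-1}$.
\item Submit a fresh probe at $(U,V_t)$.
\item Compute $F_t$ from \eqref{eq:EF}, and record $L_t:=V_t+F_t$.
\end{enumerate}

\begin{theorem}[Exhaustion Attack]\label{thm:exhaust}
Assume that $k<qr\le n$. Against every product sketch with parameters $(k,\ell,s)$, the exhaustion attack achieves
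\[
1+\max_{t\le q}\gamma_t\ \ge\ \frac{c}{(qr)^3}\Big(\frac mw\Big)^{1-k/(qr)}
\]
with probability at least $0.9$. The constant $c$ is absolute. The analogous statement holds with $(k,m,n)$ replaced by $(\ell,n,m)$.
\end{theorem}

The proof appears in Appendix~\ref{sec:pf-exhaust}. For example, with the choice $k=2r+1$ from~\cite{TYUC17}, four queries defeat every reconstruction rule on a large matrix.

\section{Answering Queries from a Pool}

We now construct a product sketch that meets these lower bounds.

\subsection{Intuition}

Let the frame $V$ span the dominant right singular subspace of $A$. For a fresh standard normal block $\Gamma\in\R^{n\times b}$, the excess error in estimating $AV$ from $A\Gamma$ is governed by the trace of the inverse of $V^*\Gamma\Gamma^*V$. This Gram matrix has mean $bI$. Because it fluctuates, the expected trace of its inverse is $r/(b-r-1)$, rather than $r/b$.

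Instead of splitting $\Omega$ in advance, we keep the unused columns in a \emph{pool}. For each query, we rotate the pool so that its first $b$ columns have Gram matrix exactly $bI$ on $V$. We use those columns and then discard them. The remaining pool is no longer Gaussian. But we have removed precisely the average amount of energy in every direction, so the distortion is of second order. The main task of the analysis is to show that an adaptive user cannot accumulate these distortions.

\subsection{Extracting Test Vectors}

Algorithm~\ref{alg:extract} performs the rotation. It consumes a random number of columns, so that the average rate $\beta$ need not be an integer. The matrices $Z$ and $Z'$ in the algorithm have the same Gram matrix. Hence the orthogonal matrices $O$ with $O^*Z=Z'$ form a coset of a compact group, which carries a uniform distribution. The output satisfies $V^*L=I$.

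\begin{algorithm}[t]
\caption{\textsl{Extraction from a Pool.}}\label{alg:extract}
\begin{algorithmic}[1]
\Require Rate $\beta\ge r$; pool $\Omega\in\R^{n\times\kappa}$; the product $Z=\Omega^*V$, where $V\in\R^{n\times j}$ and $j\le r$
\Ensure Test vectors $L\in\R^{n\times j}$; a smaller pool
\State Draw $b\in\{\lfloor\beta\rfloor,\lfloor\beta\rfloor+1\}$ with $\E b=\beta$
\State Abort if $\kappa<b+r$ or if $Z^*Z-\beta I$ is not positive definite
\State Draw a uniformly random frame $H\in\R^{(\kappa-b)\times j}$
\State $Z'\gets\big[\sqrt\beta\,I_j\,;\ 0_{(b-j)\times j}\,;\ H(Z^*Z-\beta I)^{1/2}\big]$ \Comment{Stack vertically}
\State Draw $O$ uniformly from the $\kappa\times\kappa$ orthogonal matrices with $O^*Z=Z'$
\State $L\gets\beta^{-1/2}\cdot(\text{first $j$ columns of }\Omega O)$
\State $\Omega\gets\text{last $\kappa-b$ columns of }\Omega O$
\end{algorithmic}
\end{algorithm}

\subsection{Locating the Dominant Subspaces}

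We cannot afford to compute an accurate $V$ from fresh test vectors. Fortunately, extraction only requires $\Omega^*V$. If $V=A^*J$ for a known matrix $J$, then $\Omega^*V=(A\Omega)^*J$ is available from the sketch. A core sketch suffices to find $J$.

\begin{lemma}[Pilot]\label{lem:pilot}
For each $\eps\in(0,1/2)$, there is a random core map, with size polynomial in $r/\eps$, that has the following property. For each fixed $A$, the core determines matrices $J\in\R^{m\times j}$ and $J'\in\R^{n\times j}$ with $j\le r$. With probability at least $1-\eps$, the matrices $V:=A^*J$ and $U:=AJ'$ satisfy
\begin{equation}\label{eq:pilot}
\norm{U^*U-I}\le\eps,\qquad\norm{V^*V-I}\le\eps,\qquad\fn{A-P_UAP_V}^2\le(1+\eps)\,\tau^2(A).
\end{equation}
\end{lemma}

The construction appears in Appendix~\ref{sec:pf-pilot}.

\subsection{Algorithm and Costs}

Initialize two pools with independent standard normal matrices $\Omega$ and $\Psi^*$. Set $\eps:=q^{-2}$. For each round $t$, the core holds an independent pilot with tolerance $\eps$. It also holds an independent product $\Phi_tA\Xi_t$, sized according to Lemma~\ref{lem:embed} for dimension $r^2+1$ and tolerance $\eps$. Algorithm~\ref{alg:query} answers a query. After an abort, all answers are zero.

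\begin{algorithm}[t]
\caption{\textsl{Pooled Fixed-Rank Approximation.}}\label{alg:query}
\begin{algorithmic}[1]
\Require Rates $\beta,\beta'\ge r$; round $t$; the sketch of the current input $A$
\Ensure An approximation $\hat A$ with rank at most $r$
\State Obtain $(J,J')$ from the $t$th pilot \Comment{$V=A^*J$ and $U=AJ'$ are implicit}
\State Extract $L$ from the right pool, using $V$ and rate $\beta$
\State Extract $L'$ from the left pool, using $U$ and rate $\beta'$
\State Find $D$ that minimizes $\fn{\Phi_t\big(A-(AL)D(A^*L')^*\big)\Xi_t}$
\State \Return $\hat A=(AL)D(A^*L')^*$
\end{algorithmic}
\end{algorithm}

The columns of the right pool and of $L$ are known combinations of the original columns of $\Omega$. Their products with $A$ can therefore be computed from $Y$. The same holds on the left. The sketch has dimension $km+\ell n+s$, where $s$ is polynomial in $qr$ and does not depend on $m$ or $n$. For fixed rates, a query costs $(m+n)\cdot\mathrm{poly}(qr)$ arithmetic operations.

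\begin{remark}[Prior Work]
The pilot solves the sketched rank-constrained problem of Boutsidis et al.~\cite{BWZ16}, without ever forming the large factors. The least-squares step in Algorithm~\ref{alg:query} is the core reconstruction of~\cite{TYUC19}. The new ingredient is the extraction step.
\end{remark}

\subsection{A Bound for the Error}

\begin{theorem}[Pooled Approximation]\label{thm:pool}
Fix $r$, real rates $\beta,\beta'\ge r$, and a slack $\zeta>0$. There is a number $C=C(r,\beta,\beta',\zeta)$ for which the following holds. Let $q\ge C$, and set
\[
k=\lceil(\beta+\zeta)q\rceil\quad\text{and}\quad\ell=\lceil(\beta'+\zeta)q\rceil.
\]
For all $m,n$ and every user, there is an event $\mathcal G$ with $\Prob(\mathcal G)\ge1-C/q$ such that the answers of Algorithm~\ref{alg:query} satisfy
\[
\E[\gamma_t\one_{\mathcal G}]\le1+\frac r\beta+\frac r{\beta'}+Cq^{-1/4}\quad\text{for each } t=1,\dots,q.
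\]
\end{theorem}

The proof appears in Appendix~\ref{sec:pf-pool}.

\section{The Optimal Error Factor}

We can now give \eqref{eq:law} a precise meaning.

\begin{definition}[Achievable Factor]
Fix $r$ and $\rho,\rho'>0$. A number $\gamma$ is \emph{achievable} if, for each $\delta>0$ and each sufficiently large $q$, there is a core size $s$ with the following property. For all $m,n$, some product sketch with parameters $(\lceil qr/\rho\rceil,\lceil qr/\rho'\rceil,s)$ admits, against each user, an event $\mathcal G$ with
\[
\Prob(\mathcal G)\ge1-\delta\quad\text{and}\quad\max_{t\le q}\E[\gamma_t\one_{\mathcal G}]\le\gamma+\delta.
\]
\end{definition}

\begin{theorem}[Optimal Error Factor]\label{thm:main}
If $\max\{\rho,\rho'\}<1$, the least achievable factor is $1+\rho+\rho'$. If $\max\{\rho,\rho'\}>1$, no finite factor is achievable.
\end{theorem}

\begin{proof}
When both loads are below one, apply Theorem~\ref{thm:pool} with $\beta=r/\rho-\zeta$ and $\beta'=r/\rho'-\zeta$ for a small $\zeta$. This shows that $1+\rho+\rho'$ is achievable.

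Conversely, let $\gamma$ be achievable. Fix a small $\delta$, a large $q$, and the corresponding $s$. For large $m$ and $n$, Theorem~\ref{thm:descent} gives
\[
\gamma+\delta\ge(1-2\delta)(1-\delta)(1+qr/k+qr/\ell).
\]
Let $q\to\infty$ and then $\delta\to0$ to obtain $\gamma\ge1+\rho+\rho'$. If $\rho>1$, then $k<qr$ for large $q$. The bound $\E[\one_{\mathcal G}\max_t\gamma_t]\le q(\gamma+\delta)$ then contradicts Theorem~\ref{thm:exhaust} as $m\to\infty$. The case $\rho'>1$ is symmetric.
\end{proof}

\subsection{Guidance on the Sketch Size}

Theorem~\ref{thm:main} reduces the choice of parameters to calculus. For a fixed total $k+\ell$, the best split is $k=\ell$. To reach the factor $1+\eps$, the necessary and sufficient total is asymptotic to
\[
2qr\cdot\max\{1,\,2/\eps\}.
\]
If we minimize the storage $km+\ell n$ instead, with $\eps\le1$ and a fixed aspect ratio, the optimum is asymptotic to $qr(\sqrt m+\sqrt n)^2/\eps$. A bounded factor first becomes possible when the storage passes $qr(m+n)$, which is the space needed to write down $q$ rank-$r$ answers.

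\begin{remark}[No Core]
Every core in our construction has the form $\Phi A\Xi$, so it can be computed if we append the rows of $\Phi$ to $\Psi$. Consider the plain sketch \eqref{eq:sketch}, where $\ell$ may be any number that does not depend on $m$ or $n$. The same proofs show that its optimal factor is $1+\rho$ for $\rho<1$ and infinite for $\rho>1$. This is the relevant statement for very tall matrices, where $Y$ dominates the storage.
\end{remark}

\appendix

\section{Analysis of the Attacks}

In this appendix, the constants $c$ and $C$ are absolute.

\subsection{Facts about Random Matrices}

\begin{fact}\label{fact:gauss}
Let $\Gamma\in\R^{\kappa\times j}$ be standard normal, with $\kappa\ge j$.
\begin{enumerate}
\item For $x\ge0$, all singular values of $\Gamma$ lie within $\sqrt j+x$ of $\sqrt\kappa$, except with probability $2\mathrm e^{-x^2/2}$~\cite[Thm.~II.13]{DS01}.
\item On the positive-definite matrices, $\Gamma^*\Gamma$ has the Wishart density~\cite[Thm.~3.2.1]{Mui82}
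\[
f_\kappa(M)=\frac{(\det M)^{(\kappa-j-1)/2}\,\mathrm e^{-\tr(M)/2}}{2^{\kappa j/2}\,\pi^{j(j-1)/4}\prod_{i=1}^j\Gamma\big((\kappa-i+1)/2\big)}.
\]
\end{enumerate}
\end{fact}

In the next two subsections, we condition on the secret and on all earlier rounds. Thus $U$ and $V$ are fixed, and $\hat A$ is a fixed function of the sketch of the probe \eqref{eq:probe}.

\subsection{Decomposition of the Error}

\begin{lemma}\label{lem:decomp}
If $\fn G^2\le2mn$, then $\tau(A)\le\fn G+1$. Furthermore,
\[
\fn{A-\hat A}^2\ge\fn E^2+\fn{E'}^2+\chi,
\]
where $\chi$ stochastically dominates a chi-square variable with $(mn-w(m+n))_+$ degrees of freedom.
\end{lemma}

\begin{proof}
Write $A$ in block form with respect to $U$, $V$, and their complements. The blocks are $A_{11}=\mu I+\lambda U^*GV$, two off-diagonal blocks with Frobenius norm at most $\lambda\fn G\le\sqrt2\,mn$, and $N$. The least singular value of $A_{11}$ is at least $2(mn)^2$, so $\fn{A_{21}A_{11}^{-1}A_{12}}\le1$. Replacing $N$ by $A_{21}A_{11}^{-1}A_{12}$ produces a rank-$r$ matrix. The first claim follows.

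The off-diagonal blocks of $\hat A-A$ contribute $\fn E^2+\fn{E'}^2$ to the squared error. Let $\mathcal K$ be the space of matrices that are supported on the last block and have zero sketch. Then
\[
\dim\mathcal K\ge(m-r)(n-r)-km-\ell n-s\ge mn-w(m+n)+1.
\]
The matrices $A$ and $G$ have the same component in $\mathcal K$. This component is standard normal on $\mathcal K$ and independent of $\hat A$. Take $\chi$ to be the squared norm of the projection of $A-\hat A$ onto $\mathcal K\cap\{\hat A\}^\perp$.
\end{proof}

\subsection{The Leak}

\begin{lemma}\label{lem:leak}
Assume that $w\le m$. Fix an index $i\le r$ and a vector $z\in\R^n$ with $\Omega^*z=0$ and $\norm z\le1$. Then
\[
|z^*(V+F)\ei|\le\alpha+\alpha'\,\norm{E\ei}/m,
\]
where the nonnegative random variables $\alpha$ and $\alpha'$ satisfy
\[
\E\alpha^2\le12w/m\quad\text{and}\quad\E\alpha'^2\le6w\,\norm{(I-P_V)z}^2+9/n.
\]
\end{lemma}

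\begin{proof}
Assume that $z\ne0$. Let $\Pi$ be the orthogonal projector onto
\[
\{u\in\R^m: U^*u=0,\ \Psi u=0,\ \mathcal M(uz^*)=0\}.
\]
This subspace has codimension at most $w$. For each $u$ in the subspace, $uz^*$ has zero sketch. Define
\[
\tilde z:=(I-P_V)z+\lambda^{-1}P_Vz,\qquad\sigma:=\norm{\tilde z},\qquad g:=\Pi G\tilde z/\sigma.
\]
The vector $g$ is standard normal on $\range(\Pi)$, and it is independent of $G^\circ:=G-g\tilde z^*/\sigma$. Let $A^\circ$ be the matrix \eqref{eq:probe} built from $G^\circ$. Since $U^*g=0$,
\[
A=A^\circ+gz^*/\sigma.
\]
Therefore $A$ and $A^\circ$ have the same sketch, and $d:=\Pi(\hat A-A^\circ)V\ei$ is independent of $g$. We may write $g^*d=\xi\norm d$, where $\xi$ is a standard normal variable. (When $d=0$, draw $\xi$ independently.)

Set $v:=z^*V\ei$, so $|v|\le1$. From $\Pi E\ei=d-gv/\sigma$, we obtain
\[
\sigma g^*E\ei=\sigma\xi\norm d-\norm g^2v\quad\text{and}\quad\sigma\norm d\le\sigma\norm{E\ei}+\norm g.
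\]
Next, $G(I-P_V)z=\sigma g+y$, where $y:=(I-\Pi)G\tilde z-\lambda^{-1}GP_Vz$. Because $U^*E=0$, we have $(Nz)^*E=(\sigma g+y)^*E$. Altogether,
\[
m\,z^*(V+F)\ei=(m-\norm g^2)\,v+\sigma\xi\norm d+y^*E\ei.
\]
The stated inequality holds with
\[
\alpha:=\frac{\big|m-\norm g^2\big|+|\xi|\,\norm g}{m}\quad\text{and}\quad\alpha':=\sigma|\xi|+\norm y.
\]

We have $\E(m-\norm g^2)^2\le w^2+2m$, and Cauchy--Schwarz gives $\E\xi^2\norm g^2\le3m$. These estimates yield the bound on $\alpha$. Last,
\[
\E\alpha'^2\le3\big(\sigma^2+w\sigma^2+m\lambda^{-2}\big)\quad\text{and}\quad\sigma^2\le\norm{(I-P_V)z}^2+\lambda^{-2}.
\]
Substitute $\lambda^2=mn$ to finish.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:descent}}\label{sec:pf-descent}

Put $\eta:=qw/\min\{m,n\}$, so that $\eta\le1/C_\delta$. Let $P$ be the orthogonal projector onto a $k$-dimensional subspace, determined by the secret, that contains $\range(\Omega)$. We track the alignment $h:=\fn{PV}^2$.

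\subsubsection{One Step of the Descent}

Condition on the secret and the earlier rounds. The step size $\theta:=r/(n(e+a))$ satisfies $\theta en\le r$. Since $V^*F=0$, the Gram matrix of $V-\theta F$ dominates the identity. Normalization therefore cannot increase the alignment, and the next value $h_+$ obeys
\begin{equation}\label{eq:step}
h_+\le h-2\theta\langle PV,F\rangle+\theta^2\fn{PF}^2.
\end{equation}

Using $V^*F=0$ again,
\[
\langle PV,F\rangle=r-h-\langle(I-P)V,\,V+F\rangle.
\]
For each $i$, apply Lemma~\ref{lem:leak} to $z_i:=(I-P)V\ei$, and note that $\norm{(I-P_V)z_i}\le\norm{PV\ei}$. Sum over $i$ and use Cauchy--Schwarz to get
\[
|\langle(I-P)V,\,V+F\rangle|\le r\bar\alpha+\bar\alpha'\sqrt{en/m},
\]
where $\E\bar\alpha\le C\sqrt{w/m}$ and $\E\bar\alpha'^2\le C(wh+r/n)$. By the inequality of arithmetic and geometric means,
\[
2\theta\bar\alpha'\sqrt{en/m}\le\zeta\theta^2en+\frac{\bar\alpha'^2}{\zeta m}\le\zeta\theta r+\frac{\bar\alpha'^2}{\zeta m}.
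\]

For the last term in \eqref{eq:step}, define $\nu:=(\norm{NP}^2/m-1)_+$. Then
\[
\theta^2\fn{PF}^2\le\theta^2\norm{NP}^2\,en/m\le\theta r(1+\nu).
\]
The norm of $NP$ is bounded by the norm of $G$ on a fixed $k$-dimensional subspace. Integrating the tail bound in Fact~\ref{fact:gauss} gives $\E\nu\le C\sqrt{k/m}$.

Substitute these estimates into \eqref{eq:step}. Rescale by $u:=nh/r$, and use $n\theta\le r/a=k/(\zeta q)$ in the error terms. In round $t$, we find that
\begin{equation}\label{eq:rec}
u_{t+1}\le u_t-(1-\zeta)\frac{r}{e_t+a}+R_t,
\quad\text{where}\quad
R_t:=\frac{k}{\zeta q}\Big(\frac{2u_t}{n}+2\bar\alpha+\nu\Big)+\frac{n\bar\alpha'^2}{\zeta mr}.
\end{equation}
The remainder $R_t$ is nonnegative. Since $k/n\le\eta$ and $w/m\le\eta/q$, its unconditional expectation satisfies
\begin{equation}\label{eq:rem}
\E R_t\le\frac{C\sqrt\eta}{\zeta q}\,(\E u_t+k).
\end{equation}

\subsubsection{Summing the Steps}

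The initial frame is uniformly random and independent of $P$. Each $\norm{PV\ei}^2$ has a beta distribution with mean $k/n$ and variance at most $2k/n^2$. Hence $u_1$ has mean $k$ and variance at most $2k$.

Take $C_\delta$ large enough that $C\sqrt\eta/\zeta\le1$ in \eqref{eq:rem}. Then \eqref{eq:rec} and \eqref{eq:rem} imply that $\E u_t+k\le2k(1+1/q)^q\le6k$, and so $\E\sum_tR_t\le Ck\sqrt\eta/\zeta$. Enlarge $C_\delta$ and apply the Chebyshev and Markov inequalities. With probability at least $1-\delta/3$,
\[
u_1+\sum_tR_t\le(1+2\zeta)k.
\]
On this event, sum \eqref{eq:rec} and use $u_{q+1}\ge0$. Writing $\bar e$ for the average of the $e_t$, we obtain from convexity that
\[
\frac{qr}{\bar e+a}\le\sum_{t=1}^q\frac{r}{e_t+a}\le\frac{1+2\zeta}{1-\zeta}\,k.
\]
Therefore $\bar e\ge(1-4\zeta)\,qr/k$. By transposition, $\bar e'\ge(1-4\zeta)\,qr/\ell$ with probability at least $1-\delta/3$.

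Finally, apply Lemma~\ref{lem:decomp} and Chebyshev's inequality in each round. When $C_\delta$ is large, the bounds $\tau^2(A_t)\le(1+\zeta)mn$ and $\chi_t\ge(1-\zeta)mn$ hold for all $t$, except with probability $Cq/(\zeta^2mn)\le\delta/3$. In that case,
\[
\gamma_t\ge\frac{1-\zeta+e_t+e_t'}{1+\zeta}.
\]
Average over $t$, and use $(1-4\zeta)/(1+\zeta)\ge1-\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:exhaust}}\label{sec:pf-exhaust}

Restricted to the first $p=qr$ columns, the sketch is a product sketch with the same parameters. Discarding the other columns of an answer only reduces its error. We may assume that $m\ge Cp^3w$, since otherwise the claim is trivial for small $c$. Set $\gamma:=1+\max_t\gamma_t$, and form the square matrix $\mathbf L:=[L_1\ \cdots\ L_q]\in\R^{p\times p}$.

Let $\tilde L_t$ be the component of $L_t$ orthogonal to the earlier columns. By construction, $V_t^*\tilde L_t=V_t^*L_t=I$. Every singular value of $\tilde L_t$ is therefore at least one, and
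\begin{equation}\label{eq:det}
(\det\mathbf L)^2=\prod_t\det(\tilde L_t^*\tilde L_t)\ge1.
\end{equation}

With probability at least $0.95$, we have $\fn{G_t}^2\le2mp$ and $\norm{G_t}^2\le9m$ in every round. Lemma~\ref{lem:decomp} then gives $\fn{E_t}^2\le6\gamma mp$. Consequently, $\fn{F_t}^2\le54\gamma p$, and
\[
\fn{\mathbf L}^2\le C\gamma p^2.
\]

Choose an orthonormal basis of $\R^p$ whose last $p-k$ vectors are orthogonal to the range of the restricted test matrix. Apply Lemma~\ref{lem:leak} to each pair formed by one of these vectors $z$ and one column of $\mathbf L$. There are at most $p^2$ pairs. On the preceding event,
\[
\sum_z\norm{z^*\mathbf L}^2\le\gamma\sum_{\text{pairs}}\big(2\alpha^2+12\alpha'^2p/m\big).
\]
The sum on the right has expectation at most $Cp^3w/m$. By Markov's inequality, it is at most $20Cp^3w/m$ with probability at least $0.95$.

Apply Hadamard's inequality to the rows of $\mathbf L$ in the chosen basis:
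\[
(\det\mathbf L)^2\le(C\gamma p^2)^k\,(C\gamma p^3w/m)^{p-k}\le(C\gamma p^3)^p\,(w/m)^{p-k}.
\]
Compare with \eqref{eq:det}, and solve for $\gamma$. \qed

\section{Analysis of the Pooled Approximation}

\subsection{Results from Randomized Linear Algebra}

\begin{fact}[{\cite[Lems.~A.3 and A.5]{TYUC17}}]\label{fact:solve}
Fix $A\in\R^{m\times n}$ and a frame $Q\in\R^{m\times j}$. If $\Phi\in\R^{p\times m}$ is standard normal and $p>j+1$, then
\[
\E\fn{A-Q(\Phi Q)^\dagger\Phi A}^2=\Big(1+\frac{j}{p-j-1}\Big)\fn{A-QQ^*A}^2.
\]
\end{fact}

The following embedding property is standard. We include the short proof.

\begin{lemma}\label{lem:embed}
Fix a linear space of $m\times n$ matrices with dimension at most $d$, and let $\eps\in(0,1)$. Let $\Phi\in\R^{p\times m}$ and $\Xi\in\R^{n\times p}$ have independent $N(0,1/p)$ entries, where $p\ge Cd^2/\eps^3$. With probability at least $1-\eps$, the maps $M\mapsto\Phi M$ and $M\mapsto M\Xi$ and $M\mapsto\Phi M\Xi$ all preserve squared Frobenius norms on this space within a factor $1\pm\eps$.
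\end{lemma}

\begin{proof}
Let $(M_i)$ be an orthonormal basis. The inner product $\langle\Phi M_i,\Phi M_{i'}\rangle$ has mean $\langle M_i,M_{i'}\rangle$ and variance at most $2/p$. Thus the Gram matrix of the images has expected squared Frobenius distance at most $2d^2/p$ from the identity. Markov's inequality handles the first map. Repeat the argument for $\Xi$, on the original space and on its image under $\Phi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pilot}}\label{sec:pf-pilot}

Draw standard normal matrices $\Phi_0\in\R^{p_0\times m}$ and $\Xi_0\in\R^{n\times p_0}$, where $p_0=\lceil Cr/\eps^2\rceil$. Independently, draw $\Phi$ and $\Xi$ as in Lemma~\ref{lem:embed}, with $d=p_0^2+1$ and tolerance $\eps/10$. The core consists of $\Phi A\Xi$ and $\Phi A\Xi_0$ and $\Phi_0A\Xi$. Consider the family
\[
\mathcal B:=\{A\Xi_0D\Phi_0A:\rank(D)\le r\}.
\]

Apply Fact~\ref{fact:solve} to $A^*$ and a frame of $r$ dominant right singular vectors of $A$. This yields an approximation with rank at most $r$ whose columns lie in $\range(A\Xi_0)$. Apply the fact again, to $A$ and a frame for the range of that approximation. The result belongs to $\mathcal B$, so
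\[
\E\min_{B\in\mathcal B}\fn{A-B}^2\le\Big(1+\frac{r}{p_0-r-1}\Big)^2\tau^2(A).
\]
The minimum is never below $\tau^2(A)$. By Markov's inequality, it is at most $(1+\eps/10)\tau^2(A)$, except with probability $\eps/2$.

Using only the core, find a coefficient matrix $D$ for which $B=A\Xi_0D\Phi_0A$ minimizes $\fn{\Phi(A-B)\Xi}$ over $\mathcal B$. This takes two projections and a truncated SVD. Invoke Lemma~\ref{lem:embed} on the span of $A$ and $\mathcal B$, on $\range(A\Xi_0)$, and on $\range(A^*\Phi_0^*)$. The first embedding gives $\fn{A-B}^2\le(1+\eps)\tau^2(A)$.

Let $\Phi B\Xi=\hat U\hat\Sigma\hat V^*$ be a compact SVD, and define
\[
J':=\Xi_0D(\Phi_0A\Xi)\hat V\hat\Sigma^{-1}\quad\text{and}\quad J:=\Phi_0^*D^*(\Phi A\Xi_0)^*\hat U\hat\Sigma^{-1}.
\]
Then $U=B\Xi\hat V\hat\Sigma^{-1}$ and $V=B^*\Phi^*\hat U\hat\Sigma^{-1}$. In particular, $\Phi U=\hat U$ and $\Xi^*V=\hat V$ are frames. The other two embeddings now give the first two bounds in \eqref{eq:pilot}. They also show that $B$ and $\Phi B\Xi$ have equal rank, so $U$ and $V$ span the column and row spaces of $B$. Hence $\fn{A-P_UAP_V}\le\fn{A-B}$. \qed

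\subsection{The Pool Remains Regular}

We study one pool in a game against an arbitrary opponent. Constants may now depend on $r$, $\beta$, and $\zeta$, and we assume that $q$ is large.

The pool starts as a standard normal matrix with $\lceil(\beta+\zeta)q\rceil$ columns. In each round $t\le q$, the opponent either quits or names two matrices $V$ and $R$, where
\[
V\in\R^{n\times j},\qquad j\le r,\qquad\norm{V^*V-I}\le1/q,\qquad RV=0.
\]
Algorithm~\ref{alg:extract} is applied to $V$, and the opponent receives $L$. An abort ends the game. The opponent's choices may depend on the earlier outputs and on randomness that is independent of the pool and of the coins of Algorithm~\ref{alg:extract}. The matrix $R$ has no effect on the pool.

Let $\Omega\in\R^{n\times\kappa}$ be the pool at the start of round $t$, and write
\[
T:=(V^*V)^{-1/2},\qquad V_0:=VT,\qquad Z_0:=\Omega^*V_0,\qquad M:=Z_0^*Z_0.
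\]
For a constant $K\ge1$ to be chosen, set $\delta_t^2:=q^{-1/2}\mathrm e^{Kt/q}$. We say that round $t$ is \emph{regular} when $\kappa\ge\zeta q/2$ and
\begin{equation}\label{eq:regular}
\norm{M/\kappa-I}\le\delta_t,\qquad\fn{R\Omega}^2\le(1+\delta_t)\kappa\fn R^2,\qquad\fn{R\Omega Z_0}\le\delta_t\kappa\fn R.
\end{equation}
Regularity is determined before the coins of round $t$ are drawn. For large $q$, we have $\delta_t\le1/2$, and a regular round does not abort. When $j=0$, conditions on empty matrices are vacuous.

\begin{lemma}\label{lem:regular}
For a suitable constant $K$, all rounds that are played are regular, except with probability $C\mathrm e^{-c\sqrt q}$.
\end{lemma}

The proof bounds a likelihood ratio in order to transfer rare events from an independent sample to a reused one. This device is familiar from the theory of max-information~\cite{DFH15}. Here the likelihood ratio is controlled only while the pool is regular, so we let the tolerance $\delta_t$ grow fast enough to absorb the earlier rounds.

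\begin{proof}
Condition on the opponent's randomness. The choices in round $t$ are then functions of the history $\mathsf h_t:=(b_i,L_i)_{i<t}$.

\emph{Step 1: A Gaussian pool.} Suppose that $V$ and $R$ are fixed, that $\Omega$ is standard normal, and that $\kappa\ge\zeta q/2$. We claim that
\begin{equation}\label{eq:gauss-regular}
\Prob\{\text{\eqref{eq:regular} fails}\}\le C\mathrm e^{-c_0q\delta_t^2},
\end{equation}
where $C$ and $c_0$ do not depend on $K$. Fact~\ref{fact:gauss} handles the first condition. For the second, $\fn{R\Omega}^2/\fn R^2$ is a convex combination of chi-square variables with $\kappa$ degrees of freedom, so the chi-square Chernoff bound applies. For the third, $R\Omega$ is independent of $Z_0$ because $RV=0$. Given $Z_0$ with $\norm{Z_0}^2\le2\kappa$, the matrix $R\Omega Z_0$ is centered Gaussian with expected squared norm at most $2r\kappa\fn R^2$. Every centered Gaussian vector $y$ with $\E\norm y^2\le v$ satisfies $\E\exp(\norm y^2/(4v))\le\sqrt2$. Markov's inequality completes the proof of \eqref{eq:gauss-regular}.

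\emph{Step 2: An exact change of measure.} For a round that does not abort, define
\[
\phi:=f_\kappa(M)\big/f_{\kappa-b}(M-\beta T^2),
\]
where $f_\kappa$ is the Wishart density. Put $\phi:=1$ if $j=0$.

Suppose again that $\Omega$ is standard normal, and fix $V$ and $b$ with $\kappa\ge b+r$. The round avoids an abort precisely when $M-\beta T^2$ is positive definite. The rotation $O$ depends only on $Z_0$ and fresh coins. Therefore the component of $\Omega O$ orthogonal to $V$ is standard normal on that subspace, and it is independent of $(Z_0,H)$.

The component along $V_0$ is given by $(\Omega O)^*V_0=Z'T$. The first $b$ rows of $Z'T$ are deterministic. Given $M$, the other $\kappa-b$ rows form a matrix whose law is invariant under left rotations and whose Gram matrix is $M-\beta T^2$. Weighting by $\phi^{-1}$ on the event of no abort gives this Gram matrix the density $f_{\kappa-b}$. Under the weighted measure, then, the new pool is standard normal and independent of $L$, and the total mass is one.

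Now return to the game. Let $\mathcal A_t$ be the event that rounds $1,\dots,t-1$ were played without an abort, and put $\Lambda_t:=\prod_{i<t}\phi_i$. The outcome and the weight of a round depend on the past only through the history and the current pool. By induction, the measure $\one_{\mathcal A_t}\Lambda_t^{-1}\,\mathrm d\Prob$ has mass at most one, and under this measure the current pool is standard normal given $\mathsf h_t$. Combine this statement with \eqref{eq:gauss-regular}. For each $x$,
\begin{equation}\label{eq:transfer}
\Prob\{\text{round $t$ is played},\ \kappa\ge\zeta q/2,\ \text{\eqref{eq:regular} fails},\ \log\Lambda_t\le x\}\le C\mathrm e^{x-c_0q\delta_t^2}.
\end{equation}

\emph{Step 3: The weight of a regular round.} Fact~\ref{fact:gauss} and Stirling's formula give
\[
\log\phi=\frac b2\log\det(M/\kappa)-\frac{\kappa-b-j-1}{2}\log\det(I-\beta M^{-1}T^2)-\frac\beta2\tr(T^2)+O(1/q).
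\]
Set $S:=M/\kappa$. Since $\norm{S-I}\le\delta_t\le1/2$ and $T^2=I+O(1/q)$,
\[
\log\phi=\frac{b-\beta}{2}\log\det S+\frac\beta2\big[\log\det S+\tr(S^{-1}-I)\big]+O(1/q).
\]
The function $x\mapsto\log x+1/x-1$ vanishes to second order at $x=1$. As $1/q\le\delta_t^2$, we conclude that
\begin{equation}\label{eq:phi}
\log\phi\le\tfrac12(b-\beta)\log\det S+C_1\delta_t^2,
\end{equation}
where $C_1$ does not depend on $K$.

\emph{Step 4: The first irregular round.} The definition of $\delta_t$ ensures that
\[
\sum_{i<t}\delta_i^2\le q\delta_t^2/K.
\]
Choose $K:=\max\{1,4C_1/c_0\}$. The first term on the right of \eqref{eq:phi} has conditional mean zero, because $b$ is drawn afresh with mean $\beta$. In a regular round $i$, its magnitude is at most $C\delta_i$. The sum of these terms, stopped before the first irregular round, is a martingale. By Azuma's inequality, the sum over $i<t$ exceeds $c_0q\delta_t^2/4$ with probability at most $\mathrm e^{-cq\delta_t^2}$.

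Outside this event, if all rounds before $t$ are regular, then $\log\Lambda_t\le c_0q\delta_t^2/2$. Invoke \eqref{eq:transfer}. The probability that $t$ is the first irregular round while $\kappa\ge\zeta q/2$ is at most $C\mathrm e^{-cq\delta_t^2}\le C\mathrm e^{-c\sqrt q}$. Sum over $t$. Last, Hoeffding's inequality shows that $\kappa$ falls below $\zeta q/2$ with probability at most $\mathrm e^{-\zeta^2q/2}$.
\end{proof}

\subsection{The Output of a Regular Round}

\begin{lemma}\label{lem:output}
Condition on everything before the coins of a regular round. The matrix $L_0:=LT^{-1}$ satisfies $V_0^*L_0=I$. Moreover, $RL_0=X+\Delta$, where $\range(X)\subset\range(R)$ and
\[
\E X=0,\qquad\E X^*X=vI\ \text{ with }\ v\le(1+Cq^{-1/4})\frac{\fn R^2}{\beta},\qquad\E\fn\Delta^2\le Cq^{-1/2}\fn R^2.
\]
\end{lemma}

\begin{proof}
The first $j$ columns of $O$ form a frame $O_1$ with $Z^*O_1=\sqrt\beta\,I$. This gives $V^*L=I$ and the first claim. It also gives the decomposition
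\[
O_1=\sqrt\beta\,Z(Z^*Z)^{-1}+\Theta\,\big(I-\beta(Z^*Z)^{-1}\big)^{1/2},
\]
where $\Theta$ is a frame orthogonal to $Z$. The law of $O$ is invariant under left multiplication by orthogonal matrices that fix $Z$. Hence $\Theta$ is uniformly distributed among such frames.

Take $X:=\beta^{-1/2}R\Omega\Theta$. Then $\E X=0$, and $\E X^*X=vI$ with
\[
v=\frac{\fn{R\Omega(I-P_Z)}^2}{\beta(\kappa-j)}.
\]
Since $Z=Z_0T^{-1}$, the remainder is
\[
\Delta=R\Omega Z_0M^{-1}+X\Big[\big(I-\beta(Z^*Z)^{-1}\big)^{1/2}T^{-1}-I\Big].
\]
The bracket has norm $O(1/q)$, and $\norm{M^{-1}}\le2/\kappa$. The bounds now follow from \eqref{eq:regular} and $\delta_t\le Cq^{-1/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pool}}\label{sec:pf-pool}

Constants may now depend on $\beta'$ as well.

\subsubsection{The Good Event}

The $t$th pilot is not used before round $t$, so it is independent of $A_t$. It satisfies \eqref{eq:pilot} with $\eps=q^{-2}$, except with probability $q^{-2}$. When it does, set $U_0:=\polar(U)$ and $V_0:=\polar(V)$, and decompose $A=A_t$ as
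\[
A=U_0BV_0^*+A_{12}+A_{21}+N.
\]
The pieces are
\[
B:=U_0^*AV_0,\qquad A_{12}:=P_UA(I-P_V),\qquad A_{21}:=(I-P_U)AP_V,
\]
and $N:=(I-P_U)A(I-P_V)$. Write $\tau:=\tau(A)$. The squared norms of $A_{12}$, $A_{21}$, and $N$ sum to at most $(1+\eps)\tau^2$. On the other hand, $\fn{A_{12}+N}$ and $\fn{A_{21}+N}$ are both at least $\tau$, because $AP_V$ and $P_UA$ have rank at most $r$. Therefore
\begin{equation}\label{eq:blocks}
\fn{A_{12}}\le\tau/q,\qquad\fn{A_{21}}\le\tau/q,\qquad\fn N^2\le(1+\eps)\tau^2.
\end{equation}

Until an abort, the answers depend on the right pool only through its outputs $L$. The user, the core, and the left pool thus make up an opponent for the right pool. We let this opponent quit when a pilot fails or the left pool has aborted. Apply Lemma~\ref{lem:regular} twice, with $R=N$ and with $R=A_{12}$. Treat the left pool in the same way, with $R=N^*$ and $R=A_{21}^*$.

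The pair $(\Phi_t,\Xi_t)$ is independent of $(A_t,L,L')$. Apply Lemma~\ref{lem:embed} to the span of $A$ and the matrices $(AL)D(A^*L')^*$. Except with probability $q^{-2}$,
\begin{equation}\label{eq:final-ls}
\fn{A-\hat A}^2\le\frac{1+\eps}{1-\eps}\,\min_D\fn{A-(AL)D(A^*L')^*}^2.
\end{equation}

Let $\mathcal G$ be the event that, in every round, the pilot succeeds, all four regularity conditions hold, and \eqref{eq:final-ls} holds. A union bound gives $\Prob(\mathcal G)\ge1-C/q$.

It remains to bound the expected value of the minimum in \eqref{eq:final-ls}. Condition on everything before the two extractions in round $t$, and assume that the pilot succeeded and the round is regular. The two extractions are conditionally independent. We may replace $(L,L')$ with the matrices $(L_0,L_0')$ from Lemma~\ref{lem:output}, which have the same ranges. If $\tau=0$, then $A=U_0BV_0^*$, and the choice $D=B^\dagger$ gives zero error. So assume that $\tau>0$.

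\subsubsection{Choosing the Middle Factor}

Lemma~\ref{lem:output} and \eqref{eq:blocks} show that
\[
AL_0=U_0B+X+\Delta\quad\text{and}\quad A^*L_0'=V_0B^*+X'+\Delta'.
\]
The pairs $(X,\Delta)$ and $(X',\Delta')$ are independent. The remainders $\Delta$ and $\Delta'$ include the contributions of $A_{12}$ and $A_{21}$, and each has expected squared norm at most $Cq^{-1/2}\tau^2$. The matrices $X$ and $X'$ are centered, with $U_0^*X=0$ and $V_0^*X'=0$. Their second moments are $\E X^*X=vI$ and $\E X'^*X'=v'I$, where
\[
v\le a:=(1+Cq^{-1/4})\,\tau^2/\beta\quad\text{and}\quad v'\le a':=(1+Cq^{-1/4})\,\tau^2/\beta'.
\]
These properties survive orthogonal changes of basis in $\R^j$. We may therefore assume that $B$ is diagonal, with entries $\sigma_i\ge0$.

Let $D$ be diagonal, with entries
\[
d_i:=\frac{\sigma_i^3}{(\sigma_i^2+a)(\sigma_i^2+a')}.
\]
This choice shrinks the weak components, as in matrix denoising~\cite{GD17}. It is used only in the analysis. Expand the error block by block, and use independence:
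\begin{align*}
\E\fn{U_0BV_0^*&+N-(U_0B+X)D(V_0B+X')^*}^2\\
&=\fn N^2+\sum_i\big[(\sigma_i-d_i\sigma_i^2)^2+d_i^2(\sigma_i^2v+\sigma_i^2v'+vv')\big]\\
&\le\fn N^2+\sum_i\sigma_i^2\Big[1-\frac{\sigma_i^2}{\sigma_i^2+a}\cdot\frac{\sigma_i^2}{\sigma_i^2+a'}\Big]\\
&\le\fn N^2+r(a+a').
\end{align*}
The last line uses $1-xy\le(1-x)+(1-y)$ for $x,y\in[0,1]$.

The full error $A-(AL_0)D(A^*L_0')^*$ differs from the matrix in this calculation by
\[
A_{12}+A_{21}-\Delta D(V_0B+X'+\Delta')^*-(U_0B+X)D\Delta'^*.
\]
We have $\norm{DB}\le1$ and $\norm D\le a^{-1/2}\le C/\tau$. By independence of the two pairs, this difference has root-mean-square Frobenius norm at most $Cq^{-1/4}\tau$. The triangle inequality in $L_2$ yields
\[
\E\min_D\fn{A-(AL)D(A^*L')^*}^2\le\Big(1+\frac r\beta+\frac r{\beta'}+Cq^{-1/4}\Big)\tau^2.
\]
Divide by $\tau^2$, combine with \eqref{eq:final-ls}, and average over the conditioning. \qed

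\end{document}
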